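\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\frob}[1]{\|#1\|_F}
\newcommand{\tti}[1]{\|#1\|_{2\to\infty}}

\title{\textbf{Minimax rates for undirected dynamic multiplex\\ random dot product graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic multiplex random dot product graph describes a network with $n$ nodes, $K$ layers and $T$ time points by an $nK\times nT$ probability matrix of rank at most $d$. Doubly unfolded adjacency spectral embedding (DUASE) fits about $dn(K+T)$ parameters to this matrix. We determine how much better one can do when the graphs are undirected. For all $n\ge2$ and $d\le n\min(K,T)$, with probabilities at most $\rho$, the minimax total squared error for the edge probabilities is of order $\min(\rho D,\rho^2n^2KT)$, where
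\[
D=d\{n\min(d,K,T)+(K+T)\min(d,n)\}.
\]
For $d\le\min(n,K,T)$, symmetry therefore replaces $dn(K+T)$ by $d^2(n+K+T)$. The square reflects a sharp rank inequality: the $KT$ blocks span at most $\lfloor d^2/4\rfloor+1$ dimensions. When the rank is known and the non-zero singular values exceed an explicit noise level, a polynomial-time modification of DUASE attains the minimax rate. Finally, for well-conditioned models with fixed $d$, $\max(K,T)\le n$ and $\rho n\min(K,T)\gg\log n$, the optimal two-to-infinity rate for the latent positions is $\{\log n/(nKT)\}^{1/2}$. None of the upper bounds requires an individual block to have full rank.
\end{abstract}

\section{Introduction}

Networks are often recorded repeatedly, with several types of connection at each time point. Baum, Sanna Passino and Gandy (2024) model such data by the dynamic multiplex random dot product graph (DMPRDPG). Node $i$ has a position $X_i^k\in\R^d$ for each layer $k$ and a position $Y_i^t\in\R^d$ for each time $t$, and an edge from $i$ to $j$ appears with probability $\langle X_i^k,Y_j^t\rangle$. Their estimator, DUASE, arranges the $KT$ adjacency matrices in a $K\times T$ grid and computes one truncated singular value decomposition. For probabilities of order $\rho$, they bound the largest error in the positions of a layer by
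\begin{equation}\label{eq:source}
\Op\big[\{\log n/(\rho nT)\}^{1/2}\big],
\end{equation}
assuming $K\asymp T=O(\log n)$ and $\rho=\omega(n^{-1/4}\log n)$. They also prove a central limit theorem at scale $(nT)^{-1/2}$.

That analysis is carried out for directed graphs, and undirected graphs are accommodated by a constraint which makes every block of the grid symmetric. For a single low-rank graph, symmetry only halves the number of parameters. In this work we show that in the DMPRDPG it changes their order, and we find the resulting limits of estimation.

Our main result is the minimax rate for the edge probabilities, up to universal constants, in all five parameters $n,K,T,d,\rho$. We then give a spectral algorithm which attains it when the rank is known and the singular values are large enough. In that regime, with $d$ fixed and edge variances of order $\rho$, the squared error of DUASE is larger by a factor of order at least $\min(n,K+T)$. For undirected graphs under the assumptions behind \eqref{eq:source}, and under considerably weaker ones, we also show that the best possible replacement for \eqref{eq:source} is $\{\log n/(nKT)\}^{1/2}$.

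\subsection{Background on double unfoldings}

A matrix $M\in\R^{nK\times nT}$ is viewed as a grid of $n\times n$ blocks $M^{k,t}$, for $k\in[K]$ and $t\in[T]$. Its rows are indexed by pairs $(i,k)$ and its columns by pairs $(j,t)$. The \emph{partial transpose} $\Gamma M$ transposes every block in place:
\[
(\Gamma M)^{k,t}_{i,j}=M^{k,t}_{j,i}.
\]
The map $\Gamma$ is a self-adjoint involution for the Frobenius inner product, but it does not preserve rank. The matrix $\dg M$ keeps the diagonal of each block and is zero elsewhere. A \emph{slot} is a triple $(\{i,j\},k,t)$ with $i\ne j$, that is, a place where an undirected edge can occur.

\subsection{Notation}

\paragraph{Matrices.} We write $\norm M$, $\frob M$ and $\tti M$ for the spectral norm, the Frobenius norm and the largest Euclidean row norm. The largest absolute entry is $\norm M_{\max}$, the $\ell$-th singular value is $\sigma_\ell(M)$, and $[M]_s$ is a best approximation of rank at most $s$. Rows such as $X_i^k$ are treated as column vectors. We put
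\[
N=n^2KT,\qquad |M|^2=\sum_{k,t}\sum_{i<j}(M^{k,t}_{i,j})^2 .
\]

\paragraph{Asymptotic notation.} Unless stated otherwise, $c$ and $C$ are positive universal constants which may change between occurrences. We write $Z=\Op(f)$ if for every $\gamma>0$ there is a $C_\gamma$ with $\Prob(|Z|>C_\gamma f)\le n^{-\gamma}$ for all large $n$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-\gamma})$ for every $\gamma$.

\subsection{Summary}

Section~\ref{sec:back} discusses earlier work, and Section~\ref{sec:model} defines the model and the estimators. The theorems are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. All proofs are in the supplementary material.

\section{Background}\label{sec:back}

DUASE extends the unfolded embedding of Jones and Rubin-Delanchy (2021), and Corneck et al.\ (2026) adapt it to point processes. Their rates do not exploit symmetry of the blocks. For a single graph, Yan and Levin (2023) prove two-to-infinity lower bounds of order $(\log n/n)^{1/2}$.

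To obtain undirected graphs, Baum et al.\ (2024) require $X^k$ and $Y^t$ to differ by an invertible symmetric matrix. They observe that the model is then a common subspace independent edge (COSIE) model, in the sense of Arroyo et al.\ (2021). The benefit of pooling graphs in COSIE models is known. For $m$ graphs whose probability matrices all have rank $d$ and singular values of order $n\rho$, Xie (2024) estimates the rows of the common subspace with relative error of order
\[
\{\log n/(mn\rho)\}^{1/2}+\log n/(m^{1/2}n\rho).
\]
With $m=KT$, the first term is the relative error in our Theorem~\ref{thm:tti}. Agterberg (2026) studies statistical and computational limits for common subspaces with full-rank scores and homoskedastic noise. Our upper bounds assume nothing about individual blocks. The common subspace may then have dimension much larger than $d$, and some of its directions may be too weak to estimate.

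The probability matrix can also be read as a tensor of order four, in which two different square unfoldings have rank at most $d$. Cadney et al.\ (2014) prove that every single-mode rank of such a tensor is at most $d^2$, and Karam (2023, Example 2.3) bounds its tensor rank. Tucker models, such as those of Zhang and Xia (2018), would thus involve $O\{d^2(n+K+T)+d^8\}$ parameters. This already suggests the order $n+K+T$ for fixed $d$. It does not give the correct order for general $d$, or a lower bound. Moreover, the usual guarantees for Tucker algorithms need large singular values in every mode, which our assumptions do not imply. Theorem~\ref{thm:rank} sharpens the inequality of Cadney et al.\ for the node mode under symmetry. Its extremal example is a symmetric version of their state $\psi_4$.

Several of our tools are classical. We use least squares on a net with local entropy bounds (Le Cam, 1973; Birg\'e, 1983), random separation in the manner of Dudley (1978), skeleton decompositions (Goreinov et al., 1997), and the maximal rank argument of Flanders (1962). Our algorithms use tangent space projections (Wei et al., 2016), imputation of diagonals (Zhang et al., 2022) and the generalised Nystr\"om formula (Nakatsukasa, 2020). The main new ingredient is Proposition~\ref{prop:trace}, which bounds the overlap between any low-rank tangent space and its partial transpose.

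\section{Undirected dynamic multiplex random dot product graphs}\label{sec:model}

\subsection{Model}

Throughout, $n\ge2$, $K,T\ge1$, $1\le d\le n\min(K,T)$ and $0<\rho\le1$.

\begin{definition}[Undirected DMPRDPG]\label{def:model}
Let
\[
\cP(d,\rho)=\{P\in[0,\rho]^{nK\times nT}:\ \rank P\le d,\ \Gamma P=P\}.
\]
Given $P\in\cP(d,\rho)$, the variables $A^{k,t}_{i,j}\sim\mathrm{Bernoulli}(P^{k,t}_{i,j})$, $i<j$, are independent. The doubly unfolded adjacency matrix $A$ is completed by $\Gamma A=A$ and $\dg A=0$.
\end{definition}

Equivalently, $P=XY^\top$, where $X\in\R^{nK\times d}$ and $Y\in\R^{nT\times d}$ have $n\times d$ blocks $X^k$ and $Y^t$, and every $X^kY^{t\top}$ is symmetric. We treat the positions as fixed, and condition on them when they are random. The invertibility requirement of Baum et al.\ is sufficient for symmetry but not necessary. For instance, the probability matrices in their simulation study are symmetric and have rank at most four, while $d=5$.

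The quantity which governs estimation is
\begin{equation}\label{eq:D}
D=d\{n\min(d,K,T)+(K+T)\min(d,n)\}.
\end{equation}
It is increasing in $d$ and satisfies $\max\{d^2,d(n+K+T)\}\le D\le2dn(K+T)$.

\subsection{Symmetrised doubly unfolded adjacency spectral embedding}

Let $U_M$ and $V_M$ be orthonormal bases of the column and row spaces of $M$. The orthogonal projection onto the tangent space, at $M$, of the matrices of the same rank is
\[
\Pi_M(B)=B-(I-U_MU_M^\top)B(I-V_MV_M^\top).
\]
To first order, the error of DUASE is $\Pi_P(A-P)$. Partial transposition leaves the signal unchanged, but typically moves most of this error out of the tangent space. A second projection then removes it. This leads to the operator
\[
\cL_M=\Pi_M\,\Gamma\,\Pi_M .
\]

\begin{definition}[SDUASE -- Symmetrised DUASE]\label{def:sduase}
Given $A$ and $s=\rank P$, start from the DUASE fit $M_0=[A]_s$ and compute
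\[
M_{q+1}=\big[\cL_{M_q}(A+\dg M_q)\big]_s,\qquad 0\le q<q_*=\lceil\log_2N\rceil .
\]
The estimate $\hat P_{\mathrm S}$ is $M_{q_*}$ with its entries truncated to $[0,1]$.
\end{definition}

To control every latent position, we apply the same idea once more to held-out edges. The constant $\kappa$ is that of Assumption~\ref{ass:cond} below.

\begin{definition}[Refitted SDUASE]\label{def:refit}
Given $A$, $d$ and $\kappa$, proceed as follows.
\begin{enumerate}[label=\arabic*.,nosep]
\item Write $A=A'+A''$ by assigning each undirected edge to $A'$ or $A''$ with an independent fair coin.
\item Run SDUASE on $A'$ with $s=d$, and put $\tilde P=2M_{q_*}$.
\item Project each row of $U_{\tilde P}/\sqrt{nK}$ onto the centred ball of radius $\kappa/(nK)$, and call the result $\bar U$. Obtain $\bar V$ from $V_{\tilde P}/\sqrt{nT}$ in the same way, with radius $\kappa/(nT)$.
\item Put $B=2A''+\dg\tilde P$, $\ \hat S=\bar U^\top B\bar V$ and $\check P=B\bar V\hat S^{-1}\bar U^\top B$.
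\item Return $\hat X=(\Gamma\check P)\bar V$ and $\hat Y=(\Gamma\check P)^\top\bar U\hat S^{-\top}$.
\end{enumerate}
If $\rank\tilde P<d$ or $\hat S$ is singular, return zero.
\end{definition}

Both procedures run in polynomial time.

\subsection{Key assumptions and sparsity}

The minimax theorem needs no further assumptions. For SDUASE, let $\cP(d,\rho,\lambda)$ consist of the non-zero $P\in\cP(d,\rho)$ whose non-zero singular values are all at least $\lambda$. The relevant noise level is
\[
\lambda_0=\sqrt{d\{\rho n(K+T)+\log N\}}+\rho\sqrt{nKT}.
\]
Its last term comes from the absence of self-loops. The results on latent positions are asymptotic, with $K$, $T$ and $\rho$ depending on $n$.

\begin{assumption}\label{ass:cond}
The dimension $d$ and the constant $\kappa\ge1$ are fixed. The matrix $P=XY^\top$ lies in $\cP(d,\rho)$, with $\sigma_d(P)\ge\rho\sqrt N/\kappa$ and $\max(\tti X,\tti Y)\le\kappa\sqrt\rho$.
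\end{assumption}

\begin{assumption}\label{ass:growth}
$\max(K,T)\le n$ and $\rho n\min(K,T)=\omega(\log n)$.
\end{assumption}

Consider an undirected model satisfying Assumptions 1--5 of Baum et al.\ (2024), with uniformly bounded latent spaces. Assumption~\ref{ass:growth} then holds for large $n$. Assumption~\ref{ass:cond} holds with overwhelming probability, by their proposition on the singular values of $P$. Our assumptions also allow the expected degrees in every block to tend to zero.

\section{Theoretical results}\label{sec:results}

We begin with the structure imposed by symmetry. In a directed model, the columns of the blocks can span $\min(n,dK)$ dimensions. In an undirected model, their span is bounded in terms of $d$ alone.

\begin{theorem}[Dimension of the common subspace]\label{thm:rank}
If a real matrix $P$ has rank $d\ge1$ and $\Gamma P=P$, then the horizontal concatenation of all its blocks satisfies
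\[
\rank\,[P^{1,1},P^{1,2},\dots,P^{K,T}]\le\lfloor d^2/4\rfloor+1 .
\]
For every $d$, equality holds for some $n,K,T$ and some $P\in\cP(d,1)$ of rank $d$.
\end{theorem}

Thus an undirected DMPRDPG of dimension $d\le3$ is always a COSIE model of dimension at most $d$. This fails for every $d\ge4$. The next theorem shows that the extra dimensions have an unavoidable statistical cost.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $n\ge2$, $K,T\ge1$, $1\le d\le n\min(K,T)$ and $0<\rho\le1$,
\[
c\min(\rho D,\rho^2N)\ \le\ \inf_{\hat P}\sup_{P\in\cP(d,\rho)}\E|\hat P-P|^2\ \le\ C\min(\rho D,\rho^2N).
\]
\end{theorem}

In particular, the minimax risk is $o(\rho^2N)$ if and only if $\rho N/D\to\infty$. For fixed $d$ and $\max(K,T)\le n$, this says that $\rho nKT\to\infty$. The estimator in the proof searches over a net and is not computationally efficient. Above the noise level, it can be replaced by SDUASE.

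\begin{theorem}[Optimality of SDUASE]\label{thm:sduase}
There are universal constants $C_1,c_1>0$ such that the following hold whenever $\lambda\ge C_1\lambda_0$.
\begin{enumerate}[label=\roman*.]
\item For every $P\in\cP(d,\rho,\lambda)$, SDUASE with $s=\rank P$ satisfies $\E\frob{\hat P_{\mathrm S}-P}^2\le C\rho D$.
\item If also $\lambda\le c_1\rho\sqrt{N/d}$, then $\inf_{\hat P}\sup_{P\in\cP(d,\rho,\lambda)}\E|\hat P-P|^2\ge c\rho D$, even if the rank is revealed.
\item If $P\in\cP(d,\rho,\lambda)$ has rank $s$ and every slot has variance at least $v$, then the DUASE fit satisfies
\[
\E\frob{[A]_s-P}^2\ge\tfrac14\{vs(n-1)\max(K,T)-N^{-1}\}.
\]
\end{enumerate}
\end{theorem}

No condition number appears, and $d$ may grow. The upper limit on $\lambda$ in part~ii is natural, since $\sigma_d(P)\le\rho\sqrt{N/d}$ always holds. For an example, take $d$ fixed, $K=T=n$ and $v\asymp\rho$. DUASE then has risk of order at least $\rho n^2$, while SDUASE has risk of order at most $\rho n$.

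We now turn to the loss in \eqref{eq:source}.

\begin{theorem}[Two-to-infinity upper bound]\label{thm:tti}
Under Assumptions~\ref{ass:cond} and~\ref{ass:growth}, there are random matrices $W\in\mathrm{GL}(d)$, with $\norm W\norm{W^{-1}}=\Op(1)$, such that refitted SDUASE satisfies
\[
\tti{\hat XW^{-1}-X}+\tti{\hat YW^\top-Y}=\Op\bigg\{\Big(\frac{\log n}{nKT}\Big)^{1/2}\bigg\}.
\]
The implied constants may depend on $d$ and $\kappa$.
\end{theorem}

This is smaller than \eqref{eq:source} by a factor $(K/\rho)^{1/2}$. It cannot be improved, even when the latent positions are drawn from one fixed and known distribution.

\begin{theorem}[Two-to-infinity lower bound]\label{thm:ttilower}
Fix $d$ and put $a=1/(3\sqrt d)$. Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[a,2a)^d$, and let $X_i^k=Y_i^t=\sqrt\rho\,\zeta_i$ for all $k,t$. There is a $c_d>0$ such that, if $\rho nKT=\omega(\log n)$, then every estimator $\hat X^1\in\R^{n\times d}$ satisfies
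\[
\liminf_{n\to\infty}\Prob\bigg\{\inf_{W\in\R^{d\times d}}\tti{\hat X^1W-X^1}\ge c_d\Big(\frac{\log n}{nKT}\Big)^{1/2}\bigg\}\ge\frac12 .
\]
\end{theorem}

This model meets the distributional assumptions of Baum et al., including their invertibility requirement. It also satisfies Assumption~\ref{ass:cond} with overwhelming probability, for a $\kappa$ depending only on $d$.

\section{Subsequent inference and an example}\label{sec:examples}

\subsection{Clustering}

Suppose that Assumptions~\ref{ass:cond} and~\ref{ass:growth} hold and that the rows of $X$ take $G$ distinct values, as in a dynamic multiplex stochastic blockmodel. Suppose that these values are separated by $\omega[\{\log n/(nKT)\}^{1/2}]$. By Theorem~\ref{thm:tti}, with overwhelming probability, every distance between rows of $\hat X$ in the same group is smaller than every distance between groups. Single linkage with $G$ clusters then recovers the groups exactly, in all layers at once. When $K\gg\log n$, the separation may be far below the scale $(nT)^{-1/2}$ of the DUASE central limit theorem.

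\subsection{A well-conditioned model with a weak common subspace}

Split the nodes into two halves $\mathcal V_1$ and $\mathcal V_2$, and split the layers and the times into two equal groups each. Give each $i\in\mathcal V_1$ a matrix
\[
\theta_i=\tfrac\rho2(I_2+\varepsilon\Xi_i),\qquad\Xi_i\in[0,1]^{2\times2}.
\]
Node $i$ connects to every node of $\mathcal V_2$ with the probability given by the entry of $\theta_i$ for the current layer group and time group. There are no edges within a half.

Here $d=4$, while each block has rank at most two. Assumption~\ref{ass:cond} holds with the same $\kappa$ for all small $\varepsilon\ge0$. For $\varepsilon>0$, $n\ge8$ and generic $\Xi_i$, the common subspace has dimension five, the maximum allowed by Theorem~\ref{thm:rank}. At $\varepsilon=0$ its dimension is two. Three singular values of the concatenated blocks are therefore $O(\varepsilon\rho\sqrt N)$, and they may lie above or below the noise. Theorems~\ref{thm:sduase} and~\ref{thm:tti} hold uniformly in small $\varepsilon$, because our estimators never select a common subspace.

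\section{Conclusion and discussion}

Symmetry reduces the effective number of parameters of a DMPRDPG from about $dn(K+T)$ to the quantity $D$ in \eqref{eq:D}. Under a singular value condition, the whole gain is obtained by inserting a partial transposition between two spectral projections. We claim no improvement for directed graphs.

Two questions remain open. For fixed $d$ and $K=T\le n$, consistency is possible once $\rho nK^2\to\infty$, whereas our efficient guarantees need at least $\rho nK\ge C$. The results of Lei et al.\ (2024) for multilayer blockmodels suggest a computational barrier for large $K$, but we have not proved one. We also have no limiting distribution for the refitted embedding.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Agterberg, J. (2026) Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
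\item Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021) Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.}, \textbf{22}.
\item Bandeira, A. S. and van Handel, R. (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, \textbf{44}.
\item Baum, M., Sanna Passino, F. and Gandy, A. (2024) Doubly unfolded adjacency spectral embedding of dynamic multiplex networks. arXiv:2410.09810.
\item Birg\'e, L. (1983) Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{65}.
\item Cadney, J., Huber, M., Linden, N. and Winter, A. (2014) Inequalities for the ranks of multipartite quantum states. \emph{Linear Algebra Appl.}, \textbf{452}. arXiv:1308.0539.
\item Corneck, J., Cohen, E. A. K. and Sanna Passino, F. (2026) Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784.
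\item Dudley, R. M. (1978) Central limit theorems for empirical measures. \emph{Ann. Probab.}, \textbf{6}.
\item Flanders, H. (1962) On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, \textbf{37}.
\item Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997) A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, \textbf{261}.
\item Jones, A. and Rubin-Delanchy, P. (2021) The multilayer random dot product graph. arXiv:2007.10455.
\item Karam, T. (2023) The interplay between bounded ranks of tensors arising from partitions. arXiv:2310.11356.
\item Le Cam, L. (1973) Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, \textbf{1}.
\item Lei, J., Zhang, A. R. and Zhu, Z. (2024) Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.}, \textbf{52}.
\item Nakatsukasa, Y. (2020) Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.
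\item Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, \textbf{22}.
\item Tsybakov, A. B. (2009) \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
\item Warren, H. E. (1968) Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, \textbf{133}.
\item Wei, K., Cai, J.-F., Chan, T. F. and Leung, S. (2016) Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{37}.
\item Xie, F. (2024) Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference. arXiv:2406.07849.
\item Yan, H. and Levin, K. (2023) Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.
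\item Zhang, A. R., Cai, T. T. and Wu, Y. (2022) Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.}, \textbf{50}.
\item Zhang, A. and Xia, D. (2018) Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, \textbf{64}.
\end{list}}

\appendix
\begin{center}{\Large\textbf{SUPPLEMENTARY MATERIAL}}\end{center}

The proofs use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Bernstein's inequality} (Pinelis, 1994, Theorem 3.4). Let $z_\ell$ be independent centred vectors in a Euclidean space, with $\norm{z_\ell}\le b$ and $\sum\E\norm{z_\ell}^2\le v$. Then $\Prob(\norm{\sum z_\ell}\ge x)\le2\exp\{-x^2/(2v+2bx/3)\}$.
\item \emph{Spectral norm} (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $M$ be a symmetric $p\times p$ matrix with independent centred entries on and above the diagonal, bounded by one. If the variances in each row sum to at most $v$, then $\Prob(\norm M\ge C\sqrt v+x)\le pe^{-x^2/C}$.
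\item \emph{Sign patterns} (Warren, 1968). For $m\ge p$, any $m$ real polynomials of degree at most $g$ in $p$ variables realise at most $(4egm/p)^p$ sign vectors in $\{-1,1\}^m$.
\item \emph{Tall sign matrices} (Vershynin, 2018, Theorem 4.6.1). A $p_1\times p_2$ matrix of independent uniform signs has $\sigma_{p_2}\ge\sqrt{p_1}-C(\sqrt{p_2}+x)$ with probability at least $1-2e^{-x^2}$.
\item \emph{Assouad's lemma} (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\omega\in\{0,1\}^m$, with Kullback--Leibler divergence at most $1/2$ between neighbours. Every estimator of $\omega$ has expected Hamming error at least $m/4$ for some $\omega$.
\end{enumerate}

\section{Intermediate results and proofs}

In this section $P\in\cP(d,\rho)$ has rank $s\ge1$ and compact singular value decomposition $U\Sigma V^\top$. We write $\sigma=\sigma_s(P)$ and $Z=A-\E A$, so that $A=P+Z-\dg P$.

\begin{proposition}[Overlap with the partial transpose]\label{prop:trace}
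The operator $\cL_P$ satisfies $\tr(\cL_P^2)\le2D$. Consequently, $\E\frob{\cL_PZ}^2\le4\rho D$.
\end{proposition}

\begin{proof}
The maps $\Pi^U:B\mapsto UU^\top B$ and $\Pi^V:B\mapsto BVV^\top$ are commuting orthogonal projections. Hence $\Pi_P=\Pi^U+\Pi^V-\Pi^U\Pi^V\preceq\Pi^U+\Pi^V$. The trace of a product of two positive semidefinite operators is monotone in each factor, so
\[
\tr(\cL_P^2)=\tr(\Pi_P\,\Gamma\Pi_P\Gamma)\le\tr\{(\Pi^U+\Pi^V)\,\Gamma(\Pi^U+\Pi^V)\Gamma\}.
\]
Between the coordinates $(i,k,j,t)$ and $(i',k',j',t')$, the operators have entries
\begin{align*}
\Pi^U&:\ \langle U_i^k,U_{i'}^{k'}\rangle\delta_{jj'}\delta_{tt'},&
\Gamma\Pi^U\Gamma&:\ \langle U_j^k,U_{j'}^{k'}\rangle\delta_{ii'}\delta_{tt'},\\
\Pi^V&:\ \langle V_j^t,V_{j'}^{t'}\rangle\delta_{ii'}\delta_{kk'},&
\Gamma\Pi^V\Gamma&:\ \langle V_i^t,V_{i'}^{t'}\rangle\delta_{jj'}\delta_{kk'}.
\end{align*}
Define $G_U=(\sum_i\langle U_i^k,U_i^{k'}\rangle)_{k,k'}$ and $H_U=\sum_kU^kU^{k\top}$, and define $G_V,H_V$ likewise. Multiplying entries and summing gives
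\[
\tr(\cL_P^2)\le T\tr(G_U^2)+K\tr(G_V^2)+2n\tr(H_UH_V).
\]
All four matrices are positive semidefinite with trace $s$. The matrix $G_U$ is a sum of $n$ principal submatrices of the projection $UU^\top$, and $H_U$ is a sum of $K$ of them. Therefore $\norm{G_U}\le\min(s,n)$ and $\norm{H_U}\le\min(s,K)$. Similarly, $\norm{G_V}\le\min(s,n)$ and $\norm{H_V}\le\min(s,T)$. It follows that
\[
\tr(\cL_P^2)\le(K+T)s\min(s,n)+2ns\min(s,K,T)\le2D .
\]
For a slot $e$, let $J_e$ be the indicator matrix of its two entries. The matrices $J_e/\sqrt2$ are orthonormal, so
\[
\E\frob{\cL_PZ}^2=\sum_e\operatorname{var}(A_e)\frob{\cL_PJ_e}^2\le2\rho\tr(\cL_P^2).\qedhere
\]
\end{proof}

\begin{proposition}[Noise]\label{prop:noise}
We have $\norm{\dg P}\le\rho\sqrt{KT}$ and, for $x\ge0$,
\[
\Prob\{\norm Z\ge C\sqrt{\rho n(K+T)}+x\}\le2Ne^{-x^2/C}.
\]
\end{proposition}

\begin{proof}
When rows and columns are sorted by node, $\dg P$ is block diagonal with $K\times T$ blocks. This gives the first bound. For the second, split $Z$ into its entries with $i<j$ and those with $i>j$. Each part has independent entries. Apply (F2) to the symmetric dilation of each part, which has dimension $n(K+T)\le N$.
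\end{proof}

\begin{proposition}[Tangent spaces]\label{prop:tangent}
Let $M$ have rank $s$, and put $e=\frob{M-P}$. For every matrix $B$:
\begin{enumerate}[label=\roman*.,nosep]
\item $\frob{(I-U_MU_M^\top)U}\le e/\sigma$ and $\frob{(I-V_MV_M^\top)V}\le e/\sigma$;
\item $\frob{\Pi_MP-P}\le e^2/\sigma$;
\item $\frob{(\Pi_M-\Pi_P)B}\le3e\norm B/\sigma$;
\item $\frob{\Pi_PB}\le\sqrt{2s}\norm B$;
\item $\frob{\Pi_P\dg B}\le2\rho\sqrt{nKT}\,\frob B/\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $Q_1=I-U_MU_M^\top$ and $Q_2=I-V_MV_M^\top$. Part~i follows from $Q_1U=Q_1(P-M)V\Sigma^{-1}$ and its analogue for $V$. Part~ii follows from
\[
P-\Pi_MP=Q_1PQ_2=Q_1(P-M)V\Sigma^{-1}U^\top(P-M)Q_2 .
\]
For part~iii, write
\[
(\Pi_M-\Pi_P)B=(U_MU_M^\top-UU^\top)B(I-VV^\top)+Q_1B(V_MV_M^\top-VV^\top).
\]
By part~i, each difference of projections has Frobenius norm at most $\sqrt2e/\sigma$. Part~iv follows from
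\begin{equation}\label{eq:split}
\frob{\Pi_PB}^2\le\frob{U^\top B}^2+\frob{BV}^2 .
\end{equation}
For part~v, let $V_{(i)}$ contain the $T$ rows of $V$ which belong to node $i$. The corresponding columns of $P$ have $nKT$ entries, and $V=P^\top U\Sigma^{-1}$. Hence $\norm{V_{(i)}}\le\rho\sqrt{nKT}/\sigma$. As $\dg B$ is block diagonal when sorted by node, $\frob{(\dg B)V}\le\frob B\max_i\norm{V_{(i)}}$. The same argument applies to $U$, and \eqref{eq:split} completes the proof.
\end{proof}

The next result is deterministic. It reduces the error of SDUASE to the linear term in Proposition~\ref{prop:trace}.

\begin{proposition}[Contraction]\label{prop:contract}
Put $\tau=\sqrt s\norm Z+\rho\sqrt{nKT}$. If $\sigma\ge152\tau$, then every iterate $M_q$ has rank $s$, and
\[
\frob{M_{q_*}-P}\le4\frob{\cL_PZ}+\rho .
\]
\end{proposition}

\begin{proof}
Let $e_q=\frob{M_q-P}$. Since $s\sigma^2\le\rho^2N$ and $\sigma\ge\rho\sqrt{nKT}$, we have $s\le n$. Therefore
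\[
e_0\le2\sqrt{2s}\,\norm{A-P}\le2\sqrt{2s}\,(\norm Z+\rho\sqrt{KT})\le3\tau .
\]
Suppose that $e_q\le6\tau$, and write $M=M_q$. Then $M$ has rank $s$, because $e_q<\sigma$. We have
\[
A+\dg M=P+Z+\dg(M-P).
\]
Since $\Gamma P=P$, it holds that $\cL_MP-P=\Pi_M\Gamma(\Pi_MP-P)+(\Pi_MP-P)$. Also,
\[
\cL_M-\cL_P=\Pi_M\Gamma(\Pi_M-\Pi_P)+(\Pi_M-\Pi_P)\Gamma\Pi_P .
\]
Proposition~\ref{prop:tangent}, together with $\norm{\Gamma\Pi_PZ}\le\frob{\Pi_PZ}$, now gives
\begin{align*}
\frob{\cL_MP-P}&\le2e_q^2/\sigma,\\
\frob{(\cL_M-\cL_P)Z}&\le3(1+\sqrt{2s})\norm Ze_q/\sigma,\\
\frob{\cL_M\dg(M-P)}&\le(2\rho\sqrt{nKT}+3e_q)e_q/\sigma .
\end{align*}
Truncation to rank $s$ at most doubles the Frobenius distance to $P$. Hence
\[
e_{q+1}\le2\frob{\cL_PZ}+2(5e_q+8\tau)e_q/\sigma\le2\frob{\cL_PZ}+e_q/2 .
\]
Since $\frob{\cL_PZ}\le\sqrt2\tau$, this implies $e_{q+1}\le6\tau$, and the induction continues. It yields $e_q\le4\frob{\cL_PZ}+3\tau2^{-q}$. Finally, $3\tau\le\sigma\le\rho\sqrt N$ and $2^{-q_*}\le1/N$.
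\end{proof}

The last intermediate result bounds the size of the whole model, with no condition on singular values.

\begin{proposition}[Local entropy]\label{prop:entropy}
Let $0<\delta\le R$. In the distance $|\cdot|$, a $\delta$-separated subset of $\cP(d,\rho)$ contained in a ball of radius $R$ has at most $(CR/\delta)^{4D}$ elements.
\end{proposition}

\begin{proof}
\emph{Step 1: polynomial parametrisation.} After transposing the whole matrix if necessary, assume that $T\le K$. Let $P$ have rank $s\ge1$. Choose an invertible $s\times s$ submatrix $S$, with rows $(i_a,k_a)$ and columns $(j_b,t_b)$. Let $X$ consist of these $s$ columns of $P$, and write $P=XY^\top$. Symmetry of the blocks gives
\begin{align*}
(X_i^k)_b&=P^{k,t_b}_{i,j_b}=P^{k,t_b}_{j_b,i}=\langle X^k_{j_b},Y_i^{t_b}\rangle,\\
(SY_j^t)_a&=P^{k_a,t}_{i_a,j}=P^{k_a,t}_{j,i_a}=\langle X_j^{k_a},Y^t_{i_a}\rangle .
\end{align*}
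Treat the entries of $S^{-1}$ and of the following vectors as free variables:
\[
X^k_{j_b}\ \ (k\in[K],\,b\in[s]),\qquad Y_i^{t_b}\ \ (i\in[n],\,b\in[s]),\qquad Y^t_{i_a}\ \ (t\in[T],\,a\in[s]).
\]
The nodes $j_b$ take at most $\min(d,n)$ distinct values, as do the nodes $i_a$. The times $t_b$ take at most $\min(d,T)=\min(d,K,T)$ values. There are thus at most $D+d^2\le2D$ variables.

The first identity expresses $X$ as a polynomial of degree two in these variables. The second then expresses $Y$ as a polynomial of degree four. So $P$ lies in the image of a polynomial map of degree six which depends only on the chosen indices. Including the zero map, there are at most $\sum_{s=0}^dN^s\le(2N)^d\le e^{2D}$ such maps.

\emph{Step 2: packing one image.} Identify a matrix with its vector of slot values, and rescale the ball to be the unit ball. Put $p=2D$ and $\varepsilon=\delta/R$. Suppose that $J\ge2$ points of the ball are $\varepsilon$-separated and lie in the image of one map.

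For two such points $x,y$, the angle between $(x,1)$ and $(y,1)$ has sine at least $|x-y|/2$. An affine function with independent standard Gaussian coefficients therefore gives them opposite signs with probability at least $\varepsilon/(2\pi)$. Take $m=p+\lfloor4\pi\varepsilon^{-1}\log J\rfloor$ independent such functions. A given pair receives identical signs with probability at most $J^{-2}$. Hence some realisation gives the points $J$ distinct sign vectors, with no zero signs.

Composing with the polynomial map and applying (F3) gives $J\le(24em/p)^p$. With $u=p^{-1}\log J$, this implies
\[
e^u\le24e(1+4\pi u/\varepsilon)\le C\varepsilon^{-1}e^{u/2}.
\]
Thus $J\le(C/\varepsilon)^{2p}$. Summing over the maps proves the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Write $P=XY^\top$ with $X$ and $Y$ of full column rank $d$. Let $\mathcal Y$ be the linear span of the $d\times n$ matrices $Y^{t\top}$. By symmetry of the blocks,
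\begin{equation}\label{eq:sym}
X^kL=L^\top X^{k\top}\qquad(L\in\mathcal Y,\ k\in[K]).
\end{equation}
Choose $L_0\in\mathcal Y$ of maximal rank $\beta$, with range $\mathcal R$ and kernel $\mathcal N$.

Every $L\in\mathcal Y$ maps $\mathcal N$ into $\mathcal R$. To see this, suppose that $u\in\mathcal N$ and $Lu\notin\mathcal R$, and choose $w_1,\dots,w_\beta$ whose images under $L_0$ form a basis of $\mathcal R$. For small $x\ne0$, the vectors $(L_0+xL)w_a$ and $x^{-1}(L_0+xL)u=Lu$ are linearly independent. This contradicts the maximality of $\beta$.

The ranges of the $Y^{t\top}$ span $\R^d$. We can therefore choose $L_1,\dots,L_q\in\mathcal Y$, with $q\le d-\beta$, whose ranges are not contained in $\mathcal R$ and which span $\R^d$ together with $\mathcal R$. For $a\ge1$, the space $L_a\mathcal N$ lies in $\mathcal R$, so it is a proper subspace of the range of $L_a$. Its dimension is thus at most $\beta-1$. The common kernel of $L_0,\dots,L_q$ then has codimension at most
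\[
\beta+(d-\beta)(\beta-1)=1+(\beta-1)(d-\beta+1)\le1+\lfloor d^2/4\rfloor .
\]
If $u$ is in this common kernel, \eqref{eq:sym} shows that $X^{k\top}u$ is orthogonal to the range of every $L_a$. Hence $X^{k\top}u=0$, and $u^\top P^{k,t}=0$ for all $k,t$. This proves the inequality.

For $d=1$, a constant matrix gives equality. For $d\ge2$, take $K=\lfloor d/2\rfloor$ and $T=\lceil d/2\rceil$, with node set $\{0\}\cup([K]\times[T])$. Let $P^{k,t}$ be the adjacency matrix of the single edge between $0$ and $(k,t)$. The blocks span $KT+1=\lfloor d^2/4\rfloor+1$ dimensions. The matrix $P$ has $K$ distinct non-zero rows belonging to node $0$, and $T$ distinct non-zero rows belonging to the other nodes. These rows have disjoint supports, so $\rank P=K+T=d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{sec:proofminimax}

\begin{proof}
\emph{Upper bound.} The zero estimator has loss at most $\rho^2N$, so it suffices to attain $C\rho D$. Put $\delta^2=C_0\rho D$ for a large constant $C_0$. Fix a maximal $\delta$-separated subset of $\cP(d,\rho)$, and let $\hat P$ minimise $|A-Q|$ over its elements $Q$. Let $P_0$ be an element with $|P_0-P|\le\delta$.

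Consider an element $Q$ with $x=|Q-P_0|\ge4\delta$. If $\hat P=Q$, then $|A-Q|\le|A-P_0|$. Expanding the squares gives
\[
\sum_e(A_e-P_e)(Q-P_0)_e\ge x^2/2-\delta x\ge x^2/4,
\]
where $e$ runs over the slots. The summands are independent, centred and bounded by $\rho$, with total variance at most $\rho x^2$. By (F1), this event has probability at most $2\exp\{-x^2/(35\rho)\}$. For integers $j\ge4$, Proposition~\ref{prop:entropy} then gives
\[
\Prob\{j\delta\le|\hat P-P_0|<(j+1)\delta\}\le2\{C(j+1)\}^{4D}e^{-C_0j^2D/35}\le e^{-j^2},
\]
if $C_0$ is large enough. Summing over $j$ yields $\E|\hat P-P|^2\le C\delta^2$.

\emph{Lower bound: construction.} Assume that $T\le K$. It suffices to treat the larger of
\[
D_1=nd\min(d,K,T),\qquad D_2=Kd\min(d,n),
\]
which is at least $D/3$. Split the nodes into sets $\mathcal V_1$ and $\mathcal V_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

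First let $d\ge2$. Partition $\mathcal V_1$, $\mathcal V_2$, $[K]$ and $[T]$ as evenly as possible into $g_1$, $g_2$, $a$ and $b$ groups. This divides the slots between $\mathcal V_1$ and $\mathcal V_2$ into $m=g_1g_2ab$ cells, each of size between $cN/m$ and $CN/m$. Fix any signs $z_1,\dots,z_m$. For $\omega\in\{0,1\}^m$ and $0<h\le1$, let $P_\omega$ equal
\[
\rho(3+z_\ell+h\omega_\ell)/8
\]
on both entries of each slot in cell $\ell$, and zero elsewhere.

After permuting rows and columns, $P_\omega$ is a direct sum of two matrices. They are obtained by repeating the rows and columns of a $g_1a\times g_2b$ matrix $\Theta_1$ and of a $g_2a\times g_1b$ matrix $\Theta_2$. Each of $\Theta_1,\Theta_2$ lists every cell value once. Therefore
\begin{equation}\label{eq:rankcells}
\rank P_\omega\le\min(g_1a,g_2b)+\min(g_2a,g_1b).
\end{equation}
We use two choices of the parameters.

For $D_1$, take
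\[
a=b=\min(\lfloor d/2\rfloor,K,T),\qquad g_1=\lceil n/2\rceil,\qquad g_2=\min\{\lfloor d/(2a)\rfloor,\lfloor n/2\rfloor\}.
\]
The rank is at most $2g_2a\le d$. Since $n\ge2$ and $d\le n\min(K,T)$, we have $na\ge2d/3$. So $g_2a\ge\min(d/4,na/3)\ge cd$, and $cD_1\le m\le D_1$.

For $D_2$, take
\[
g_1=g_2=g=\min(\lfloor d/2\rfloor,\lfloor n/2\rfloor),\qquad a=K,\qquad b=\min\{\lfloor d/(2g)\rfloor,T\}.
\]
The rank is at most $2gb\le d$. Since $gT\ge d/3$, we have $gb\ge d/4$, and $cD_2\le m\le D_2$.

Now let $d=1$. For $D_1=n$, put $P_\omega^{k,t}=\rho uu^\top/8$, where $u_i=1+h\omega_i$ on $\mathcal V_1$ and $u_i=1$ on $\mathcal V_2$. Cell $i$ consists of the slots between $i$ and $\mathcal V_2$, and $m=\lceil n/2\rceil$. For $D_2=K$, let every entry of layer $k$ equal $\rho(1+h\omega_k)/8$. The cells are then the layers, and $m=K$.

\emph{Lower bound: testing.} In every case $P_\omega\in\cP(d,\rho)$. On cell $\ell$ it depends only on $\omega_\ell$, and its two values differ by $\rho h/8$. Changing one coordinate of $\omega$ alters at most $CN/m$ slots, each by at most $\rho h$, and their probabilities stay in $[\rho/8,5\rho/8]$.

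The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/\{p'(1-p')\}$. Neighbouring laws therefore have divergence at most $C\rho h^2N/m$. This is at most $1/2$ for
\[
h^2=c_0\min\{1,m/(\rho N)\},
\]
with $c_0\le1$ small enough. Given any $\hat P$, estimate $\omega_\ell$ by the closer of the two candidates on cell $\ell$. Each mistake contributes at least $c\rho^2h^2N/m$ to $|\hat P-P_\omega|^2$. By (F5), the maximal risk is at least $c\rho^2h^2N\ge c\min(\rho^2N,\rho D)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sduase}}

\begin{proof}
Let $P\in\cP(d,\rho,\lambda)$. By Proposition~\ref{prop:noise}, if $C_1$ is large enough, the event $\mathcal G=\{\sigma\ge152\tau\}$ has probability at least $1-N^{-2}$.

\emph{Part i.} Truncating entries to $[0,1]$ does not increase the error, and makes its square at most $N$. Propositions~\ref{prop:trace} and~\ref{prop:contract} give
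\[
\E\frob{\hat P_{\mathrm S}-P}^2\le32\,\E\frob{\cL_PZ}^2+2\rho^2+N^{-1}\le C\rho D .
\]
The last step uses $\rho\sqrt N\ge\lambda\ge1$, which implies $N^{-1}\le\rho$.

\emph{Part ii.} We choose the signs $z_\ell$ in Appendix~\ref{sec:proofminimax} so that all the $P_\omega$ lie in $\cP(d,\rho,\lambda)$ and have the same rank. This suffices, because $\rho D\le2\lambda_0^2\le\lambda^2\le\rho^2N$. For $d=1$, the only non-zero singular value is at least $\rho\sqrt N/8$, so it is enough to take $c_1\le1/8$.

Let $d\ge2$. The two bounds on $\lambda$ imply $n/d\ge(C_1/c_1)^2$, which we may make as large a constant as needed. Up to transposition, $\Theta_1$ and $\Theta_2$ have the same shape $p_1\times p_2$, where
\[
p_1p_2=m,\qquad p_2\le d/2,\qquad p_1/p_2\ge n/d .
\]
Indeed, in the first construction the ratio is $g_1/g_2\ge n/d$. In the second, $b=1$ and the ratio is $K$. That construction is used only when $D_2\ge D_1$, which forces $K\ge n/d$.

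Choose the signs at random, and take $\omega=0$. Each $\Theta_j$, in its tall orientation, equals $\rho(3\cdot\mathbf 1\mathbf 1^\top+S)/8$ for a matrix $S$ of independent signs. Since $(3\cdot\mathbf 1\mathbf 1^\top+S)x=[\mathbf 1,S](3\cdot\mathbf 1^\top x,x^\top)^\top$, its least singular value is at least $\rho/8$ times that of $[\mathbf 1,S]$. Multiplying the rows of $[\mathbf 1,S]$ by independent signs preserves singular values and produces a matrix of independent signs. By (F4) with $x=2$, some choice of signs gives $\sigma_{p_2}(\Theta_j)\ge\rho\sqrt{p_1}/16$ for both $j$.

Repeating rows and columns multiplies this lower bound by at least $c\sqrt{N/m}$. So $P_0$ has $2p_2$ singular values which are at least $c_2\rho\sqrt{N/d}$, for a universal $c_2>0$. Every $P_\omega$ has rank at most $2p_2$ by \eqref{eq:rankcells}, and
\[
\norm{P_\omega-P_0}\le\rho h\sqrt N\le\sqrt{\rho m}\le\sqrt{\rho D}\le\lambda .
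\]
If $c_1\le c_2/2$, Weyl's inequality shows that $P_\omega$ has rank $2p_2$ and belongs to $\cP(d,\rho,\lambda)$.

\emph{Part iii.} We have $\Pi_{M_0}(A-M_0)=0$ and $\norm{A-M_0}\le\norm{A-P}\le\tau$. On $\mathcal G$, part~iii of Proposition~\ref{prop:tangent} gives
\[
\frob{\Pi_P(A-P)}\le\frob{M_0-P}+\frob{(\Pi_P-\Pi_{M_0})(A-M_0)}\le2\frob{M_0-P}.
\]
The left side is always at most $\sqrt N$. Therefore
\[
4\,\E\frob{M_0-P}^2\ge\E\frob{\Pi_P(A-P)}^2-N^{-1}\ge\E\frob{\Pi_PZ}^2-N^{-1}.
\]
The entries within a row of $Z$ are independent, so
\[
\E\frob{\Pi_PZ}^2\ge\E\frob{ZV}^2\ge v\sum_{i,k}\sum_{j\ne i}\sum_t\norm{V_j^t}^2=vs(n-1)K .
\]
Using $U^\top Z$ instead gives $vs(n-1)T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tti}}

\begin{proof}
Constants may depend on $d$ and $\kappa$. Put $\epsilon=\{\log n/(\rho nKT)\}^{1/2}$. By Assumption~\ref{ass:growth}, $\epsilon^2\max(K,T)\to0$. All bounds below are uniform in their indices, so we may take unions over polynomially many of them.

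\emph{Step 1: the pilot estimate.} From $U=PV\Sigma^{-1}$ and its analogue for $V$,
\begin{equation}\label{eq:incoh}
\tti U\le\kappa/\sqrt{nK},\qquad\tti V\le\kappa/\sqrt{nT}.
\end{equation}
The graph $A'$ follows Definition~\ref{def:model} with matrix $P/2$. Put $Z'=A'-\E A'$. By Proposition~\ref{prop:noise} and the assumptions, Proposition~\ref{prop:contract} applies to $A'$ with overwhelming probability.

The matrix $\cL_PZ'$ is a sum of independent terms, one for each slot. Their total variance is $O(\rho D)=O(\rho n)$, by Proposition~\ref{prop:trace}. By \eqref{eq:split} and \eqref{eq:incoh}, each has norm $O[\{n\min(K,T)\}^{-1/2}]$. Hence (F1) gives
\begin{equation}\label{eq:pilot}
\frob{\tilde P-P}=\Op(\sqrt{\rho n\log n})=\Op(\rho\sqrt N\epsilon).
\end{equation}

Define the deterministic matrices $U_0=U/\sqrt{nK}$ and $V_0=V/\sqrt{nT}$. By part~i of Proposition~\ref{prop:tangent}, $U_{\tilde P}$ and $V_{\tilde P}$ are within Frobenius distance $\Op(\epsilon)$ of $UO_1$ and $VO_2$, for some random orthogonal $O_1,O_2$. By \eqref{eq:incoh}, the rows of $U_0O_1$ and $V_0O_2$ lie in the balls used in Definition~\ref{def:refit}. Projection onto these balls cannot increase the distances, so
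\begin{equation}\label{eq:weights}
\frob{\bar U-U_0O_1}=\Op(\epsilon/\sqrt{nK}),\qquad\frob{\bar V-V_0O_2}=\Op(\epsilon/\sqrt{nT}).
\end{equation}

\emph{Step 2: averages of the remaining noise.} Put $\xi=(B-P)\bar V$ and $\eta=(B-P)^\top\bar U$. We claim that, for any deterministic non-empty set $R$ of rows and deterministic weights $|w_r|\le1$,
\begin{equation}\label{eq:avg}
\Big\|\frac1{\#R}\sum_{r\in R}w_r\xi_r\Big\|=\Op\big\{\rho\epsilon\big(1+\sqrt{K/\#R}\big)\big\}.
\end{equation}
The same proof gives the corresponding bound for $\eta$, with $T$ in place of $K$.

The graphs $A'$ and $A''$ are not independent. Given $A'$, however, the slots of $A''$ are independent, with means $(1-A'_e)P_e/(2-P_e)\le\rho$. Thus $B-P=E_1+E_2+E_3$, where
\[
E_1=2\{A''-\E(A''\mid A')\},\qquad(E_2)_e=\frac{P_e(P_e-2A'_e)}{2-P_e},\qquad E_3=\dg(\tilde P-P),
\]
and $\dg E_2=0$.

The contribution of $E_1$ to \eqref{eq:avg} involves at most $nT\,\#R$ slots. Each slot occurs at most twice, so its coefficient has norm at most $2\kappa/(nT\,\#R)$. Conditionally on $A'$, (F1) bounds this contribution by
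\[
\Op\bigg\{\Big(\frac{\rho\log n}{nT\,\#R}\Big)^{1/2}+\frac{\log n}{nT\,\#R}\bigg\}=\Op\big(\rho\epsilon\sqrt{K/\#R}\big).
\]

The slots of $E_2$ are independent, centred and bounded by $2\rho$. The same calculation, without conditioning, bounds the contribution of $E_2V_0$, and hence that of $E_2V_0O_2$. By \eqref{eq:weights}, each row of $E_2(\bar V-V_0O_2)$ has norm at most $2\rho\sqrt{nT}\,\frob{\bar V-V_0O_2}=\Op(\rho\epsilon)$.

The rows in $R$ contain at most $T\,\#R$ non-zero entries of $E_3$. By Cauchy--Schwarz and \eqref{eq:pilot}, they contribute at most
\[
\frac{\kappa\sqrt{T\,\#R}}{nT\,\#R}\,\frob{\tilde P-P}=\Op\big(\rho\epsilon\sqrt{K/\#R}\big).
\]
This proves \eqref{eq:avg}.

\emph{Step 3: the matrix $\check P$.} Put $F=P\bar V$, $G=P^\top\bar U$ and $S=\bar U^\top P\bar V$. The rows of $F$ and $G$ have norm at most $\kappa\rho$. Applying \eqref{eq:avg} to single rows gives $\tti\xi+\tti\eta=\Op(\rho)$.

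We have $\sigma_d(U_0^\top PV_0)\ge\rho/\kappa$ and $\norm P\le\rho\sqrt N$. By \eqref{eq:weights}, $\sigma_d(S)\ge\rho/(2\kappa)$ with overwhelming probability. Also,
\[
\hat S-S=\bar U^\top\xi=O_1^\top U_0^\top\xi+(\bar U-U_0O_1)^\top\xi .
\]
The first term is $\Op(\rho\epsilon)$ by \eqref{eq:avg} applied to all rows. The second is $\Op(\rho\epsilon)$ by \eqref{eq:weights}. Consequently
\begin{equation}\label{eq:S}
\norm{S^{-1}}=\Op(1/\rho),\qquad\norm{\hat S^{-1}-S^{-1}}=\Op(\epsilon/\rho).
\end{equation}

Define $W=Y^\top\bar V$ and $W'=X^\top\bar U$, both of norm $O(\sqrt\rho)$. Then $F=XW$, $G=YW'$ and $S=W'^\top W$. When $S$ is invertible, so is $W$, with $\norm{W^{-1}}=\Op(\rho^{-1/2})$, and $P=FS^{-1}G^\top$. On the negligible remaining event, set $W=I$.

Since $\check P=(F+\xi)\hat S^{-1}(G+\eta)^\top$, the error $\Delta=\check P-P$ satisfies
\begin{equation}\label{eq:Delta}
\Delta=(F+\xi)(\hat S^{-1}-S^{-1})(G+\eta)^\top+\xi S^{-1}(G+\eta)^\top+XWS^{-1}\eta^\top .
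\end{equation}
The entries of the first term are uniformly $\Op(\rho\epsilon)$, and $\norm\Delta_{\max}=\Op(\rho)$.

\emph{Step 4: partial transposition.} As $\Gamma P=P$, we have $\hat X-F=(\Gamma\Delta)\bar V$. By \eqref{eq:weights}, replacing $\bar V$ by $V_0O_2$ changes each row by $\Op(\rho\epsilon)$. It therefore suffices to bound
\[
\frac1{nT}\sum_{j,t}v_j^t\,\Delta^{k,t}_{j,i}
\]
for each $(i,k)$ and each column $v$ of $nTV_0$. The numbers $v_j^t$ are deterministic and bounded by $\kappa$.

The first term of \eqref{eq:Delta} contributes $\Op(\rho\epsilon)$. The second contributes
\[
\frac1T\sum_t\Big(\frac1n\sum_jv_j^t\xi_j^k\Big)^{\!\top}S^{-1}(G+\eta)_i^t .
\]
Each inner average is over $n\ge K$ rows of $\xi$, so it is $\Op(\rho\epsilon)$ by \eqref{eq:avg}. The remaining factor is $\Op(1)$. The third term contributes
\[
\tr\Big(WS^{-1}\,\frac1T\sum_t\eta_i^tx_t^\top\Big),\qquad x_t=\frac1n\sum_jv_j^tX_j^k .
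\]
The vectors $x_t$ are deterministic with norm $O(\sqrt\rho)$, and $\norm{WS^{-1}}=\Op(\rho^{-1/2})$. The average is over $T$ rows of $\eta$, so this term is also $\Op(\rho\epsilon)$. Hence $\tti{\hat X-F}=\Op(\rho\epsilon)$.

The construction of $\check P$ treats rows and columns alike. Exchanging their roles gives $\tti{(\Gamma\check P)^\top\bar U-G}=\Op(\rho\epsilon)$. With \eqref{eq:S}, this implies $\tti{\hat Y-GS^{-\top}}=\Op(\epsilon)$.

Finally, $FW^{-1}=X$ and $GS^{-\top}W^\top=Y$. The bounds on $W^{-1}$ and $W$ show that both errors in the theorem are $\Op(\sqrt\rho\,\epsilon)$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:ttilower}}

\begin{proof}
Put $\epsilon=\{\log n/(\rho nKT)\}^{1/2}$, which tends to zero. For large $n$, choose $\delta\in[\epsilon/12,\epsilon/6]$ such that $a/\delta$ is an even integer. Cut $[a,2a)$ into intervals of length $\delta$, group them into adjacent pairs, and exchange the intervals of each pair by translation. This map preserves the uniform law and moves every point by exactly $\delta$.

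Let $\zeta\in\R^{n\times d}$ have rows $\zeta_i$. Obtain $\zeta^{(i)}$ by applying the map to the first coordinate of row $i$. Then $\zeta^{(i)}$ has the same law as $\zeta$. Write $\Prob_\zeta$ for the conditional law of $A$, and put $\mathbb Q_\zeta=n^{-1}\sum_i\Prob_{\zeta^{(i)}}$.

\emph{Step 1: the two laws are close.} All probabilities lie in $[\rho/9,4\rho/9]$, so every slot has variance at least $\rho/17$. Passing to $\zeta^{(i)}$ changes only slots containing $i$, by amounts $\Delta^i_e$ with $|\Delta^i_e|\le\rho\delta$. There are fewer than $nKT$ such slots, and two distinct nodes share $KT$ slots. Therefore
\begin{align*}
1+\chi^2(\mathbb Q_\zeta,\Prob_\zeta)&=\frac1{n^2}\sum_{i,j}\prod_e\Big\{1+\frac{\Delta^i_e\Delta^j_e}{P_e(1-P_e)}\Big\}\\
&\le n^{-1}e^{17\rho\delta^2nKT}+e^{17\rho\delta^2KT}\le n^{-1/2}+n^{1/(2n)}.
\end{align*}
The total variation distance between $\mathbb Q_\zeta$ and $\Prob_\zeta$ thus tends to zero, uniformly in $\zeta$.

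\emph{Step 2: no estimate fits both.} By the law of large numbers, there is a $b=b(d)\in(0,1)$ such that $\sigma_d(\zeta)\ge b\sqrt n$ with probability tending to one. Put $\alpha=b/16$, and let $\mathcal S(\zeta)$ be the event that $\inf_W\tti{\hat X^1W-\zeta}<\alpha\delta$. We show that $\mathcal S(\zeta)$ and $\mathcal S(\zeta^{(i)})$ are disjoint when $\sigma_d(\zeta)\ge b\sqrt n$ and $n$ is large.

Suppose that both occur, with matrices $W$ and $W'$. Then $\hat X^1W$ has rows of norm at most one, and $\sigma_d(\hat X^1W)\ge b\sqrt n/2$. It has the same column space as $\hat X^1$, so every $u$ in that space satisfies
\[
\norm u_\infty\le2\norm u/(b\sqrt n).
\]
Take $u$ to be the first column of $\hat X^1(W'-W)$. In the supremum norm, it is within $2\alpha\delta$ of a vector whose only non-zero entry is $\pm\delta$. Hence $\norm u_\infty\ge(1-2\alpha)\delta$ and $\norm u\le\delta(1+2\alpha\sqrt n)$. These inequalities give $7/8\le2/(b\sqrt n)+1/4$, which is false for large $n$.

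\emph{Step 3: conclusion.} For such $\zeta$, the two steps give
\[
\Prob_\zeta\{\mathcal S(\zeta)\}+\frac1n\sum_i\Prob_{\zeta^{(i)}}\{\mathcal S(\zeta^{(i)})\}\le\Prob_\zeta\{\mathcal S(\zeta)\}+\mathbb Q_\zeta\{\mathcal S(\zeta)^c\}\le1+o(1).
\]
After averaging over $\zeta$, each of the two terms on the left equals the unconditional probability of $\mathcal S(\zeta)$. That probability is therefore at most $1/2+o(1)$. Since $X^1=\sqrt\rho\,\zeta$ and $\delta\ge\epsilon/12$, the theorem follows with $c_d=\alpha/12$.
\end{proof}

\end{document}
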